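\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathbb{T}}

\title{Sharp Bounds for the Control of a SIR Epidemic\\ With Several Variants and ICU Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the SIR model with a cap on prevalence, as analysed by Avram, Freddi and Goreac, no lockdown can raise the peak, a full lockdown is the safest policy, and the greedy policy is the cheapest. We study how much of this survives when $n$ variants with complete cross-immunity share the population and the cap. A lockdown can multiply the peak by at most $(2n-1)^2$, and this constant is optimal for every $n$. The estimate is the zero-effort case of a lower bound on the effort needed to reach herd immunity, which is sharp at every level of effort as the cap tends to zero. Already with two variants, a permanent full lockdown can miss the least attainable peak by an arbitrarily large factor. When the recovery rates coincide, the horizon is long enough and the greedy policy is admissible, this policy remains the unique optimum for $n=2$. For $n\ge3$ it may fail to be optimal, and we bound its worst-case effort from above and from below.
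\end{abstract}

\section{Introduction}

How to protect hospitals with as few restrictions as possible is a well understood question for the SIR model \cite{KM} with a single pathogen; see \cite{MSW,AFG,FG}. Here we take it up for $n$ variants, each of which gives immunity against all the others:
\begin{equation}\label{sys}
\begin{cases}
\dfrac{ds}{dt}=-b(t)\,s\displaystyle\sum_{k=1}^n a_k i_k,\\[2ex]
\dfrac{di_k}{dt}=\big(b(t)\,a_k s-\gamma_k\big)\,i_k,\qquad k=1,\dots,n.
\end{cases}
\end{equation}
The constants $a_k,\gamma_k$ are positive. The control $b$ is measurable with values in $[\beta_*,\beta]$, where $0<\beta_*<\beta$. The \emph{intensive care unit (ICU) constraint} bears on the total prevalence,
\[
I(t):=i_1(t)+\dots+i_n(t)\le i_M,
\]
and the cost is a multiple of $\int(\beta-b)\,dt$.

For $n=1$, Avram, Freddi and Goreac \cite[Theorems 2.3 and 5.6]{AFG} describe the relevant sets of initial data and the optimal control. Their results contain three facts.
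\begin{itemize}
\item[(F1)] If the constraint holds without intervention, it holds under every control, and also when fewer people are initially infected.
\item[(F2)] If some control respects the constraint, so does the full lockdown $b\equiv\beta_*$. Feasibility is preserved when fewer people are initially infected.
\item[(F3)] Herd immunity is reached at least cost by the greedy policy, which intervenes only when forced to.
\end{itemize}
Greedy optimality was first obtained, without a positive lower bound on $b$, by Miclo, Spiro and Weibull \cite{MSW}. Later work treats state-dependent costs \cite{FGLX,FG} and state-dependent transmission \cite{Alutto}; the last paper also gives a numerical counterexample outside its hypotheses. All these results concern one variant.

It is known that variants can make interventions backfire. An outbreak of a mild strain may protect against a later one \cite{Thompson}, and interventions of intermediate strength may favour the emergence of a variant \cite{Ashby}. Closest to our subject, Lamata-Ot\'in, Arenas, G\'omez-Garde\~nes and Soriano-Pa\~nos \cite{Lamata} show, by simulation and approximate formulas for a model with mutating infectivity, that a temporary intervention can raise the peak. We claim no novelty for this phenomenon. Our concern is how large it can be, and we know of no earlier worst-case bound. The contributions are as follows.
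\begin{enumerate}
\item Fact (F1) holds up to the factor $(2n-1)^2$, for arbitrary $a_k$ and $\gamma_k$, and no smaller factor works (Theorem \ref{ThZones}). Fact (F2) does not hold up to any factor, even for $n=2$ (Theorem \ref{ThFeas}).
\item We prove an explicit lower bound on the effort needed to reach herd immunity, again for arbitrary $a_k$ and $\gamma_k$. For each $n$ and each level of effort, it is asymptotically attained by suitable variants as $i_M\to0$ (Theorem \ref{ThLower}).
\item Suppose that the recovery rates coincide, that the greedy policy is admissible and that the horizon is long enough. Then (F3) holds for $n=2$ (Theorem \ref{ThTwo}) and can fail for every $n\ge3$. The largest greedy effort compatible with a vanishing optimal effort lies between $4(n-1)(n-2)$ and $4n(n-1)$, in the units of \eqref{effort} (Theorem \ref{ThThree}).
\end{enumerate}

Section \ref{SecZones} states the results on the zones of initial data. Section \ref{SecProb} introduces the control problem and the greedy policy. The lower bound is proved in Section \ref{SecLower}, and the greedy policy is analysed in Section \ref{SecGreedy}. After the conclusions, an appendix builds the extremal epidemics and proves the theorems of Section \ref{SecZones}.

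\medskip
\noindent{\bf Notations:}
\begin{enumerate}
\item States $z=(s,i_1,\dots,i_n)$ belong to $\T:=\{s>0,\ i_k\ge0,\ s+I\le1\}$. We write $s_0=s(0)$, $s_\infty=\lim_{t\to\infty}s(t)$, and $I^{z,b}$ for the prevalence issued from $z$ under $b$.
\item The immunity threshold of variant $k$ is $h_k:=\gamma_k/(\beta a_k)$. Variants are labelled so that $h_1\ge\dots\ge h_n$.
\item We set
\[
\Phi(s,h):=s-h-h\log\frac sh\ \ge0,\qquad E(z):=I+\Phi(s,h_n).
\]
If $s>h_n$, then $E(z)$ is the uncontrolled peak that would occur if all the infected carried variant $n$.
\end{enumerate}

\section{No-Effort, All-Control and Feasible Zones}\label{SecZones}

We use the zones of \cite[Definition 2.1]{AFG}, displaying their dependence on the capacity.

\begin{definition}
Let $m>0$. A state $z\in\T$ lies in
\begin{enumerate}
\item the \emph{no-effort zone} $\cA(m)$ if $\sup_t I^{z,\beta}(t)\le m$;
\item the \emph{all-control zone} $\cA^0(m)$ if $\sup_t I^{z,b}(t)\le m$ for every control $b$;
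\item the \emph{feasible zone} $\cB(m)$ if $\sup_t I^{z,b}(t)\le m$ for some control $b$.
\end{enumerate}
\end{definition}

Clearly $\cA^0(m)\subseteq\cA(m)\subseteq\cB(m)$. For $n=1$, the first assertion below gives back the identity $\cA^0=\cA$ of \cite{AFG}.

\begin{theorem}\label{ThZones}
\begin{enumerate}
\item For every $m>0$,
\[
\cA(m)\subseteq\cA^0\big((2n-1)^2m\big).
\]
More generally, if $z\in\cA(m)$, $z'\in\T$ and $z'\le z$ componentwise, then $z'\in\cA^0\big((2n-1)^2m\big)$.
\item Let $0<K<(2n-1)^2$, $\gamma>0$ and $s_0\in(0,1)$. For every small enough $i_M$, there are variants with $\gamma_1=\dots=\gamma_n=\gamma$ and a state $z=(s_0,i)\in\cA(i_M)$ such that
\begin{enumerate}
\item for all large $T$, the control equal to $\beta_*$ on $(0,T)$ and to $\beta$ afterwards gives $\sup_t I(t)>Ki_M$;
\item $(s_0,\lambda i)\notin\cA(Ki_M)$ for all small $\lambda>0$.
\end{enumerate}
\end{enumerate}
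\end{theorem}

For the feasible zone no such constant exists. Let $m(z):=\inf\{m:\ z\in\cB(m)\}$ be the least capacity with which the epidemic can be managed.

\begin{theorem}\label{ThFeas}
Let $n=2$, $\gamma_1=\gamma_2=\gamma$ and $s^*:=\gamma/(\beta_*a_2)$. Assume that
\begin{equation}\label{hypF}
h_1<s^*<s_0<\min\Big\{1,\frac{\gamma}{\beta_*a_1}\Big\},
\end{equation}
and put $z_j:=(s_0,\,j^{-2},\,j^{-2}e^{-j})$ for large integers $j$. Then
\begin{enumerate}
\item $\displaystyle\lim_{j\to\infty}j\,m(z_j)=\Big(\frac{a_2}{a_1}-1\Big)(s_0-s^*)$;
\item $\displaystyle\lim_{j\to\infty}\sup_tI^{z_j,\beta_*}(t)=\Phi(s_0,s^*)>0$;
\item $\displaystyle\liminf_{\lambda\to0}m(s_0,\lambda i_1,\lambda i_2)\ge\Phi(s_0,s^*)$ for all $i_1,i_2>0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the appendix.

\begin{remark}
\begin{enumerate}
\item Condition \eqref{hypF} can be met for any $\beta_*<\beta$. Choose $a_2$ with $s^*<1$, then $a_1$ with $1<a_2/a_1<\beta/\beta_*$, then $s_0$ slightly above $s^*$.
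\item The amplification is large at ordinary parameter values. Take equal recovery rates, reproduction numbers $1/h_1=1.25$ and $1/h_2=2$, $\beta_*<\beta/2$, $s_0$ close to $1$ and $i_2(0)\ll i_1(0)\ll1$. By Lemma \ref{LemAdd}, the uncontrolled peak is close to $\Phi(1,0.8)\simeq0.021$. By Lemma \ref{LemLate}, the peak after a long initial lockdown is close to $\Phi(1,0.5)\simeq0.153$.
\end{enumerate}
\end{remark}

\section{A Strict No-Effort Formulation}\label{SecProb}

Once $s<h_n$, every variant declines under every control. This is the target that corresponds to the one in \cite{AFG}.

\begin{problem}\label{Prob}
Given $t_f>0$ and $z\in\T$ with $s_0>h_n$, $i_n(0)>0$ and $I(0)\le i_M$, minimize
\begin{itemize}
\item the \emph{effort}
\begin{equation}\label{effort}
L(b):=\frac{\max_k\gamma_k}{\beta}\int_0^{t_f}\big(\beta-b(t)\big)\,dt;
\end{equation}
\item under the \emph{ICU constraint} $I\le i_M$ on $[0,t_f]$;
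\item under the \emph{strict target constraint} $s(t_f)<h_n$.
\end{itemize}
We call this problem $\cP$, and we call \emph{admissible} the controls with values in $[\beta_*,\beta]$ that satisfy both constraints.
\end{problem}

Since $t_f$ is fixed, the cost $\int_0^{t_f}[\lambda_1+\lambda_2(\beta-b)]\,dt$ of \cite{AFG} has the same minimizers when $\lambda_2>0$. Define
\[
C_k(t):=\frac{\gamma_k}{\beta}\int_0^t(\beta-b)\,i_k,\qquad C:=\sum_kC_k .
\]
Under the ICU constraint we have $C(t_f)\le i_ML(b)$. The next lemma collects standard facts.

\begin{lemma}\label{LemBasic}
Let $b$ take values in $[b_0,\beta]$ for some $b_0>0$.
\begin{enumerate}
\item Along the trajectory,
\begin{equation}\label{dE}
\frac{dE}{dt}=-\sum_k(h_k-h_n)\,b\,a_ki_k-\frac{dC}{dt}.
\end{equation}
In particular $I(t)\le E(z)-C(t)$.
\item $s_\infty>0$ and $I(t)\to0$. If $i_k(0)>0$ and $b=\beta$ for large $t$, then $s_\infty<h_k$.
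\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating gives $dE/dt=\sum_k(ba_kh_n-\gamma_k)i_k$, which is \eqref{dE} because $\gamma_k=\beta a_kh_k$. Since $\Phi(s,h_n)\to\infty$ as $s\to0$, we get $s_\infty>0$. The identity $\frac{d}{dt}(s+I)=-\sum_k\gamma_ki_k$ shows that the Lipschitz function $I$ is integrable, so $I\to0$. Finally, if $s_\infty\ge h_k$ and $b=\beta$ for large $t$, then $i_k$ is eventually nondecreasing, which is impossible.
\end{proof}

\subsection{The Greedy Policy}\label{SubGreedy}

In this subsection all recovery rates equal $\gamma$, so that $a_1\le\dots\le a_n$, and $I(0)>0$. Put
\[
h:=\frac\gamma\beta,\qquad X(t):=\int_0^tbs,\qquad \ell(t):=h\int_0^t(\beta-b),\qquad A:=\frac1I\sum_ka_ki_k .
\]
Then
\begin{equation}\label{explicit}
i_k(t)=i_k(0)\,e^{a_kX(t)-\gamma t},\qquad \gamma\,dt=\frac hs\,dX+d\ell .
\end{equation}
Hence $A$ is a function of $X$ determined by the initial shares $i_k(0)/I(0)$. Its derivative $dA/dX$ is the variance of the $a_k$ under the weights $i_k/I$. Thus $A$ is nondecreasing, and $A\to a_n$ as $X\to\infty$ if $i_n(0)>0$. Moreover
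\begin{equation}\label{Xsys}
d\log I=\Big(A-\frac hs\Big)dX-d\ell,\qquad ds=-AI\,dX .
\end{equation}
We also use $\sigma:=s_0-s$ as independent variable, as is done for one variant in \cite{MSW,FG}:
\begin{equation}\label{dIds}
\frac{dI}{d\sigma}=1-\frac{\gamma}{bAs}=1-\frac{h}{As}-\frac{dC}{d\sigma}.
\end{equation}

For $I(0)\le i_M$, the \emph{greedy policy} is the feedback
\[
\hat b=\begin{cases}\beta&\text{if }I<i_M,\\ \min\{\beta,\ \gamma/(As)\}&\text{if }I=i_M.\end{cases}
\]
Equivalently, $I\le i_M$ and $\ell$ increases only when $I=i_M$. By Skorokhod's lemma \cite{Sko}, these two conditions amount to
\[
\ell(X)=\max_{X'\le X}\Big(\log\frac{I(0)}{i_M}+\int_0^{X'}\Big(A-\frac hs\Big)dX\Big)^+ .
\]
The running maximum is Lipschitz in the uniform norm, and $s$ stays away from $0$ by \eqref{dE}. Picard iteration and Gronwall's lemma, applied to \eqref{Xsys}, therefore give a unique greedy trajectory. It depends continuously on $z$ on bounded intervals of $X$ or of $t$.

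The definition does not involve $\beta_*$. One has $\hat b\ge\beta_*$ whenever $\beta_*a_ns_0\le\gamma$, and for $n=1$ the policy is then the optimal one of \cite{AFG}. Since $I\to0$, we have $\hat b=\beta$ for large $t$. We write $\hat L(z):=\ell(\infty)$ for the total greedy effort. No effort is spent after $s$ reaches $h_n$.

\begin{lemma}\label{LemLate}
Let $T\ge0$.
\begin{enumerate}
\item If $b\ge b_0>0$ on $(T,\infty)$ and $s(T)>\bar h:=\gamma/(b_0A(T))$, then $\sup_tI(t)\ge\Phi(s(T),\bar h)$.
\item If $i_n(0)>0$ and $I(0)\le i_M$, then $\hat L$ is continuous at $z$ and
\begin{equation}\label{greedyup}
\hat L(z)\le\big(E(z)/i_M-1\big)^+ .
\end{equation}
If, in addition, $s(T)>h/A(T)$ on the greedy trajectory, then
\begin{equation}\label{greedylow}
i_M\big(1+\hat L(z)\big)\ge\Phi\big(s(T),h/A(T)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
After time $T$, and while $s>\bar h$, \eqref{dIds} gives $dI/d\sigma\ge1-\bar h/s>0$. As $I\to0$, the level $\bar h$ is reached, and integration proves the first assertion.

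In the second, $s<h_n$ after a finite time by Lemma \ref{LemBasic}. So continuity of $\hat L$ follows from continuous dependence on bounded intervals. On the greedy trajectory $C=i_M\ell$. At the last time of effort, if there is one, $I=i_M$, and Lemma \ref{LemBasic} yields \eqref{greedyup}. For \eqref{greedylow}, integrate $d(I+C)/d\sigma\ge1-h/(A(T)s)$ from $s(T)$ down to $h/A(T)\ge h_n$.
\end{proof}

\section{A Lower Bound on the Effort}\label{SecLower}

The recovery rates are again arbitrary. For $x\ge0$, set
\[
\Psi_n(x):=\Big(n-1+\sqrt{n(n+x)}\Big)^2-1 .
\]
Note that $\Psi_1(x)=x$, $\Psi_n(0)=(2n-1)^2-1$, and $\Psi_n(x)/x\to n$ as $x\to\infty$.

\begin{theorem}\label{ThLower}
\begin{enumerate}
\item Every admissible control for $\cP$ satisfies
\begin{equation}\label{main}
\frac{E(z)}{i_M}-1\le\Psi_n\big(L(b)\big).
\end{equation}
In other words, if $E(z)\ge(2n-1)^2i_M$, then
\[
L(b)\ge\frac1n\Big(\sqrt{E(z)/i_M}-n+1\Big)^2-n .
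\]
\item Let $x\ge0$ and $\eta>0$. For every small enough $i_M$, there are $n$ variants with a common recovery rate, a state $z$, a horizon $t_f$ and an admissible control $b$ such that
\[
L(b)\le x+\eta,\qquad \frac{E(z)}{i_M}-1\ge\Psi_n(x)-\eta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to measure the depletion of susceptibles on a scale in which a variant can contribute only about the square root of its own peak.

\medskip\noindent\emph{Step 1. A family of scales.}
Taylor's formula for $v\mapsto\Phi(s,v)$ at $v=s$ gives
\begin{equation}\label{kappa}
\Phi(s,v)=(s-v)^2\kappa(s,v),\qquad \kappa(s,v):=\int_0^1\frac{1-u}{(1-u)s+uv}\,du .
\end{equation}
Let $\rho_v(s):=(s-v)\sqrt{\kappa(s,v)}$. From $\rho_v^2=\Phi(\cdot,v)$ we obtain
\[
2\rho_v\rho_v'=1-\frac vs,\qquad \rho_v'(s)=\frac{1}{2s\sqrt{\kappa(s,v)}} .
\]
Since $\kappa$ decreases in $v$, it follows that
\begin{equation}\label{mono}
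0<\rho_{h_n}'(s)\le\rho_{h_k}'(s)\qquad\text{for all }s>0\text{ and all }k .
\end{equation}

\medskip\noindent\emph{Step 2. The budget of one variant.}
Let $t_k\le t_f$ be the first time at which $s\le h_k$. On $[0,t_n]$ the function $s$ is strictly decreasing. We may therefore regard the share of new infections
\[
\theta_k:=\frac{a_ki_k}{\sum_la_li_l}\in[0,1]
\]
as a function of $s\in[h_n,s_0]$. The second equation in \eqref{sys} reads
\[
di_k=\Big(1-\frac{h_k}{s}\Big)\theta_k\,|ds|-dC_k .
\]
Put
\[
U_k:=\int_{h_n}^{s_0}\Big(1-\frac{h_k}s\Big)^+\theta_k\,ds,\qquad
D_k:=\int_{h_n}^{s_0}\Big(\frac{h_k}s-1\Big)^+\theta_k\,ds .
\]
Integrate over $[0,t_k]$ and over $[t_k,t_n]$, and use $i_k(t_k)\le i_M$ and $i_k(t_n)\ge0$. This gives
\begin{equation}\label{budget}
i_k(0)+U_k\le i_M+C_k(t_f),\qquad D_k\le i_M,\qquad D_n=0 .
\end{equation}

\medskip\noindent\emph{Step 3. Rearrangement.}
For measurable $\theta:(0,\infty)\to[0,1]$ one has
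\begin{equation}\label{bath}
\Big(\int_0^\infty\theta\,dr\Big)^2\le\int_0^\infty2r\,\theta\,dr .
\end{equation}
This case of the bathtub principle follows from $(\Theta^2)'=2\Theta\theta\le2r\theta$, where $\Theta(r):=\int_0^r\theta$. Apply it on each side of $h_k$, in the variable $r=|\rho_{h_k}(s)|$. Since $2r\,|dr|=|1-h_k/s|\,|ds|$, we find
\[
\int_{h_n}^{s_0}\theta_k\,\rho_{h_k}'\,ds\le\sqrt{U_k}+\sqrt{D_k}.
\]
As $\sum_k\theta_k=1$, inequalities \eqref{mono} and \eqref{budget} give
\[
\sqrt{\Phi(s_0,h_n)}=\sum_k\int_{h_n}^{s_0}\theta_k\,\rho_{h_n}'\,ds\le\sum_k\sqrt{U_k}+(n-1)\sqrt{i_M}.
\]
Replacing $U_k$ by $U_k+i_k(0)$ raises the square of the right-hand side by at least $i_k(0)$. Doing this for every $k$, and then using \eqref{budget} and the Cauchy--Schwarz inequality, we get
\[
\sqrt{E(z)}\le\sum_k\sqrt{i_M+C_k(t_f)}+(n-1)\sqrt{i_M}\le\sqrt{i_M}\,\Big(\sqrt{n\big(n+L(b)\big)}+n-1\Big).
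\]
This is \eqref{main}.

The second assertion follows from Proposition \ref{PropStair} with $p=\sqrt{1+x/n}$, $b=\hat b$ and $t_f$ large. Indeed, $n(p^2-1)=x$ and $(np+n-1)^2=\Psi_n(x)+1$.
\end{proof}

\begin{remark}
For $n=1$, \eqref{main} and \eqref{greedyup} prove the optimality of $\hat b$ whenever it is admissible, without Pontryagin's principle. In general, $(E(z)/i_M-1)^+$ is the greedy effort against variant $n$ alone. So, when this effort is large, the $n-1$ other variants can divide it by at most $n+o(1)$, and the factor $n$ is sharp.
\end{remark}

\section{Greedy and Optimal Controls}\label{SecGreedy}

Throughout this section the recovery rates equal $\gamma$, and the notation is that of Subsection \ref{SubGreedy}.

\subsection{Two Variants}

\begin{theorem}\label{ThTwo}
Let $n=2$, $a_1<a_2$ and $i_1(0)>0$. Assume that $\hat b\ge\beta_*$, as is the case if $\beta_*a_2s_0\le\gamma$, and that $t_f$ exceeds the time at which the greedy trajectory reaches $s=h_2$. Then $\hat b$ is the unique optimal control of $\cP$, up to null sets.
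\end{theorem}

\begin{proof}
Let $b$ be admissible, with associated functions $I,A,C$. We compare it with the greedy trajectory $\hat I,\hat A,\hat C$ from a nearby state $\tilde z$, which has the same $s_0$ and $I(0)$ but satisfies $a_1<\hat A(0)<A(0)$.

All six functions are regarded as Lipschitz functions of $\sigma\in[0,\sigma_f]$, where $\sigma_f:=s_0-h_2$. Primes denote derivatives in $\sigma$, so $s'=-1$. With $\mu:=a_1a_2$, both trajectories satisfy \eqref{dIds} and
\begin{equation}\label{dA}
IA'=q(A):=\frac{(A-a_1)(a_2-A)}{A}=a_1+a_2-A-\frac\mu A>0 .
\end{equation}
The function $G:=(I+C)-(\hat I+\hat C)$ is of class $C^1$, with
\[
G'=\frac{h\,(A-\hat A)}{sA\hat A},\qquad G(0)=0,\qquad G'(0)>0 .
\]

\medskip\noindent\emph{Step 1. If $G\ge0$ on $[0,\sigma]$, then $C(\sigma)\ge\hat C(\sigma)$.}
We may assume $\hat C(\sigma)>0$. Let $\bar\sigma\le\sigma$ be the last point at which $\hat I=i_M$. Then
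\[
\hat C(\sigma)=\hat C(\bar\sigma)=C(\bar\sigma)+I(\bar\sigma)-i_M-G(\bar\sigma)\le C(\sigma).
\]

In Steps 2--4 we show that $G>0$ on $(0,\sigma_f]$. Suppose, on the contrary, that $G$ has a first positive zero $\sigma_1$. Then $A(\sigma_1)\le\hat A(\sigma_1)$, while $G\ge0$ and $C\ge\hat C$ on $[0,\sigma_1]$.

\medskip\noindent\emph{Step 2. An auxiliary function.}
Let
\[
N:=\hat I\,(A-\hat A)+\Big(A-\frac{\mu s}{h}\Big)G,
\]
so that $N(0)>0$ and $N(\sigma_1)\le0$. To differentiate $N$, use \eqref{dIds} for $\hat I$, the equation $\hat I\hat A'=q(\hat A)$, and the identities
\begin{gather*}
(\hat I+G)A'=q(A)+(C-\hat C)A',\qquad q(A)-q(\hat A)=(A-\hat A)\Big(\frac{\mu}{A\hat A}-1\Big),\\
\Big(A-\frac{\mu s}h\Big)G'=(A-\hat A)\Big(\frac{h}{\hat As}-\frac{\mu}{A\hat A}\Big).
\end{gather*}
Almost everywhere on $[0,\sigma_1]$, this yields
\begin{equation}\label{dN}
N'=\frac\mu hG+(C-\hat C)A'-(A-\hat A)\hat C'\ \ge\ \frac\mu hG-(A-\hat A)\hat C' .
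\end{equation}

Let $O$ be the open set of points of $(0,\sigma_1)$ near which $\hat I\equiv i_M$, $\hat As>h$ and $A>\hat A$. We have $\hat C'=0$ almost everywhere outside $S:=\{\hat I=i_M,\ \hat As>h\}$. Each point of $S$ is the left endpoint of an interval contained in $S$, so only countably many points of $S$ are not interior to it. Consequently $(A-\hat A)\hat C'\le0$ almost everywhere outside $O$, and
\begin{equation}\label{outO}
(N/s)'\ge N/s^2\qquad\text{a.e. on }[0,\sigma_1]\setminus O .
\end{equation}

\medskip\noindent\emph{Step 3. If $(c,d)$ is a component of $O$, then $(N/s)(d)\ge(N/s)(c)$.}
Let $Y$ be a primitive of $1/q$. On $(c,d)$, equation \eqref{dA} gives
\[
\big(Y(A)-Y(\hat A)\big)'=\frac1I-\frac1{i_M}\ge0 .
\]
Hence $A(d)>\hat A(d)$, and so $d<\sigma_1$. It follows that $\hat As=h$ at $d$, for otherwise $d$ would belong to $O$.

The function $\omega:=A(\hat As/h-1)$ is thus nonnegative on $[c,d]$ and vanishes at $d$. On $(c,d)$ we have $\hat C'=1-h/(\hat As)$, whence $\omega G'=(A-\hat A)\hat C'$. Since $A$ and $\hat A$ increase, we also have $\omega'\ge-A\hat A/h$. Put
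\[
H:=N+\omega G=i_M(A-\hat A)+(A\hat A-\mu)\frac{sG}{h}.
\]
By \eqref{dN}, $H'\ge(\mu-A\hat A)G/h$. Therefore
\[
\Big(\frac Hs\Big)'=\frac{H'}s+\frac H{s^2}\ge\frac{i_M(A-\hat A)}{s^2}\ge0 .
\]
As $H(c)\ge N(c)$ and $H(d)=N(d)$, the claim follows.

\medskip\noindent\emph{Step 4. The contradiction.}
Let $\sigma_2$ be the least point of the compact set $[0,\sigma_1]\setminus O$ at which $N\le0$. Integrate $(N/s)'$ over $[0,\sigma_2]$. The complement of $O$ contributes a nonnegative amount by \eqref{outO}, and so does each component of $O$ by Step 3. Hence $(N/s)(\sigma_2)\ge(N/s)(0)>0$, which is absurd.

\medskip\noindent\emph{Step 5. Conclusion.}
By Step 1, $C(\sigma_f)\ge\hat C(\sigma_f)=i_M\hat L(\tilde z)$. Letting $\tilde z\to z$ and using Lemma \ref{LemLate}, we obtain
\[
i_ML(b)\ \ge\ \int_0^{t_f}I\,d\ell\ \ge\ i_M\hat L(z).
\]
Thus $\hat b$ is optimal. If $L(b)=\hat L(z)$, then $\ell$ increases only when $I=i_M$, and this property characterizes $\hat b$.
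\end{proof}

\subsection{Three or More Variants}

\begin{theorem}\label{ThThree}
\begin{enumerate}
\item For every $n$ and every admissible control $b$, one has $\hat L(z)\le\Psi_n(L(b))$.
\item Let $n\ge3$, $x\ge0$ and $\eta>0$. For every small enough $i_M$, there are $a_1<\dots<a_n$, a state $z$ with $\beta_*a_ns_0<\gamma$, and a control $b$, such that $b$ and $\hat b$ are admissible for all large $t_f$ and
\[
L(b)\le x+\eta,\qquad \hat L(z)\ge\Psi_{n-1}(x)-\eta .
\]
\end{enumerate}
\end{theorem}

For $x=0$, the optimal effort is arbitrarily small while the greedy effort is almost $4(n-1)(n-2)$ or more. For large $x$, the greedy policy can cost almost $n-1$ times the optimum, and it never costs more than $n+o(1)$ times the optimum.

\begin{proof}
The first assertion combines \eqref{greedyup} and \eqref{main}.

In the second, variant $1$ is dying out. A brief lockdown leaves slightly more susceptibles after it. This allows variants $2,\dots,n$ to come one after the other. Without that lockdown they are delayed, and variant $n$ overtakes the rest.

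\medskip\noindent\emph{Step 1. Parameters.}
Apply Proposition \ref{PropStair} to $n-1$ variants labelled $2,\dots,n$, with $\bar s=1/2$ and $p=\sqrt{1+x/(n-1)}$. We get
\[
h_2<\bar s,\qquad \beta_*a_n\bar s<\gamma,\qquad \Phi(\bar s,h_n)/i_M-1>\Psi_{n-1}(x)-\eta,
\]
together with states $y=(\bar s,0,y_2,\dots,y_n)$ for which $y_k>0$, $\hat L(y)\le x+\eta/3$, and $|y|:=y_2+\dots+y_n$ is as small as we wish.

Give variant $1$ the threshold $h_1=2$. While $s\le1$, every control yields
\begin{equation}\label{v1}
b\,a_1s\,i_1\le\frac\gamma2\,i_1\le-\frac{di_1}{dt}\le\gamma i_1 .
\end{equation}
So variant $1$ causes at most $i_1(t)$ infections after time $t$. Fix $\delta\in(0,1/12)$ so small that
\begin{gather*}
3\delta<i_M,\qquad e^{\gamma\delta}\le2,\qquad\gamma\delta<\eta/3,\qquad\beta_*a_n(\bar s+3\delta)<\gamma,\qquad \bar s-2\delta>h_n,\\
\Phi(\bar s-2\delta,h_n)/i_M-1>\Psi_{n-1}(x)-\eta .
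\end{gather*}

\medskip\noindent\emph{Step 2. A cheap control.}
For $0<\eps<\delta$, let $y^\eps$ be $y$ with $i_1=\eps$. From $y^\eps$, solve \eqref{sys} backwards with $b=\beta$ until $i_1=\delta$, which takes a time $\tau^\eps$. Continue backwards with $b=\beta_*$ for a time $\delta$. Call $z^\eps$ the state obtained, and take it as the state at $t=0$.

On the arc with $b=\beta$ we have $s\ge\bar s>h_2$. Variants $2,\dots,n$ therefore decay backwards at a rate of at least $\beta a_2\bar s-\gamma>0$. On the short arc they grow backwards by a factor of at most $2$. Altogether they cause at most $K_1|y|$ infections, with $K_1$ independent of $\eps$ and $y$. Now fix $y$ so that
\[
(K_1+2)|y|\le\delta,\qquad K_1|y|<g:=\frac\gamma8\Big(1-\frac{\beta_*}\beta\Big)\delta^2 .
\]
By \eqref{v1}, along both arcs,
\begin{equation}\label{sbound}
\bar s\le s(t)\le\bar s+i_1(t)+K_1|y|\le\bar s+3\delta,\qquad I(t)\le3\delta .
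\end{equation}
In particular the backward solution stays in $\T$. Also $\tau^\eps\to\infty$ as $\eps\to0$, again by \eqref{v1}.

Let $b^\eps$ follow these two arcs from $z^\eps$ to $y^\eps$, and be greedy afterwards. Both $b^\eps$ and the greedy policy from $z^\eps$ are admissible for large $t_f$. By the continuity of $\hat L$,
\[
L(b^\eps)\le\gamma\delta+\hat L(y^\eps)\le x+\eta\qquad\text{for small }\eps .
\]

\medskip\noindent\emph{Step 3. The effect of the brief lockdown.}
Along a sequence $\eps\to0$, the states $z^\eps$ converge to a state $z^0$ in which only variant $1$ is present, with $i_1\le2\delta$ and $s\ge\bar s$. Starting from $z^0$, let $s^-$ be the value of $s_\infty$ under $b\equiv\beta$. Let $s^+$ be its value when $b=\beta_*$ on $(0,\delta)$ and $b=\beta$ afterwards.

By \eqref{v1}, $s^\pm\ge\bar s-2\delta>1/4$. Letting $\eps\to0$ and then $t\to\infty$ in \eqref{sbound} gives $s^+\le\bar s+K_1|y|$. During the lockdown $i_1\ge\delta$, so \eqref{dE} for the one-variant system gives
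\[
\Phi(s^-,2)-\Phi(s^+,2)\ge\gamma(1-\beta_*/\beta)\,\delta^2=8g .
\]
On $[1/4,1]$ the slope of $\Phi(\cdot,2)$ lies in $[-8,0)$. Hence $s^-\le s^+-g<\bar s$.

\medskip\noindent\emph{Step 4. The greedy policy misses the intermediate waves.}
By \eqref{explicit}, every trajectory from $z^\eps$ satisfies $I=F^\eps(X)e^{-\gamma t}$, where $F^\eps(X):=\sum_ki_k(0)e^{a_kX}$. Let $X^\eps\ge\beta\bar s\tau^\eps$ be the value of $X$ at which $b^\eps$ reaches $y^\eps$. Up to that point $I\le1$ and $\gamma t\le hX/\bar s+\gamma\delta$. Since $d\log F^\eps/dX\le a_n$, we deduce
\[
F^\eps(X)\le2\exp\Big(\frac{hX}{\bar s}+a_n(X-X^\eps)^+\Big)\qquad\text{for all }X\ge0 .
\]

Fix $\tilde s\in(s^-,\bar s)$. The greedy policy from $z^0$ is $b\equiv\beta$. By continuous dependence, there is $X_0$ such that, for small $\eps$, the greedy trajectory from $z^\eps$ has $s\le\tilde s$ for $X\ge X_0$. Along it, $\gamma t\ge h(X-X_0)/\tilde s$. Set
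\[
c:=\frac h2\Big(\frac1{\tilde s}-\frac1{\bar s}\Big)>0,\qquad R^\eps:=\frac{cX^\eps}{a_n}\to\infty .
\]
Then, on that trajectory,
\[
I\le K_2e^{-cX}\qquad\text{for }0\le X\le X^\eps+R^\eps,
\]
with $K_2$ independent of $\eps$. Dominated convergence in $ds=-AI\,dX$ shows that $s(X^\eps+R^\eps)\to s^-$.

At $X=X^\eps+R^\eps$, the shares of the variants are proportional to
\[
\big(\eps e^{a_1R^\eps},\ y_2e^{a_2R^\eps},\ \dots,\ y_ne^{a_nR^\eps}\big),
\]
so $A\to a_n$ there. Finally, \eqref{greedylow} gives
\[
\liminf_{\eps\to0}\hat L(z^\eps)\ge\frac{\Phi(s^-,h_n)}{i_M}-1\ge\frac{\Phi(\bar s-2\delta,h_n)}{i_M}-1>\Psi_{n-1}(x)-\eta .
\]
Take $z=z^\eps$ and $b=b^\eps$ for a small $\eps$ in the sequence.
\end{proof}

\section{Conclusions}

For $n$ variants with complete cross-immunity and a cap on total prevalence, the three one-variant facts have different fates.
\begin{itemize}
\item An epidemic that needs no intervention is safe under every control once the capacity is multiplied by $(2n-1)^2$. No smaller factor is valid for all variants.
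\item The strictest policy gives no approximation of the least feasible capacity as soon as $n=2$.
\item With equal recovery rates, an admissible greedy policy is optimal for $n\le2$, and need not be for any $n\ge3$.
\end{itemize}
The extremal examples use very small initial prevalences, so they are statements about the deterministic model. The inequalities hold for all initial data.

Two questions remain open. For $n\ge3$ we have only placed the worst greedy effort between $\Psi_{n-1}$ and $\Psi_n$ of the optimal one; for $n=2$, Theorem \ref{ThTwo} shows that the lower function is the right one. We also do not know whether Theorem \ref{ThTwo} extends to unequal recovery rates.

\section{Appendix}

\subsection{Epidemics Made of Successive Waves}

In this subsection all recovery rates equal $\gamma$ and all trajectories are greedy. A state with $I=0$ is stationary and has $\hat L=0$.

\begin{lemma}\label{LemAdd}
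Let $z=(s_0,i_1,\dots,i_{n-1},0)$ satisfy $I<i_M$ and $s_0+I<1$. Denote by $\bar s$ the limit of $s$ and by $P$ the peak along its trajectory, and assume that $\bar s>h_n$. Put $Q:=\Phi(\bar s,h_n)$, and let $z^\eps$ be $z$ with $i_n=\eps$. Then, as $\eps\to0^+$,
\begin{enumerate}
\item $\hat L(z^\eps)\to\hat L(z)+(Q/i_M-1)^+$;
\item the peak from $z^\eps$ is at most $\max\{P,Q\}+o(1)$;
\item $s_\infty$ tends to the root in $(0,h_n)$ of $\Phi(\cdot,h_n)=\min\{Q,i_M\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{LemBasic}, there is $c>0$ such that $\bar s\le h_k-2c$ for every variant $k$ present in $z$. Let $0<\eta<c$. Choose $T$ such that the trajectory from $z$ spends no effort after $T$ and has $I(T)<\eta$ and $s(T)<\bar s+\eta$.

For small $\eps$, the trajectory from $z^\eps$ also has $I(T)<\eta$ and $|s(T)-\bar s|<\eta$. Its effort and its peak on $[0,T]$ differ by less than $\eta$ from those of the trajectory from $z$. After $T$, each variant $k<n$ that is present decays at a rate of at least $\beta a_kc$. Hence $\int_T^\infty i_k=O(\eta)$, and \eqref{dE} gives
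\[
E(t)=Q-\big(C(t)-C(T)\big)+O(\eta)\qquad\text{uniformly in }t\ge T .
\]
In particular $I\le Q+O(\eta)$ after $T$.

Whenever effort is spent, $E\ge I=i_M$. When $s=h_n$ we have $E=I\le i_M$, and no effort is spent later. It follows that
\[
C(\infty)-C(T)=(Q-i_M)^++O(\eta),\qquad \Phi(s_\infty,h_n)=E(\infty)=\min\{Q,i_M\}+O(\eta).
\]
Since $C=i_M\ell$, $s_\infty<h_n$ and $\eta$ is arbitrary, the three assertions follow.
\end{proof}

\begin{proposition}\label{PropStair}
Let $n\ge1$, $\bar s\in(0,1)$, $p>0$ and $\eta>0$. For every small enough $i_M$, there are $a_1<\dots<a_n$ such that $h_1<\bar s$, $\beta_*a_n\bar s<\gamma$ and
\begin{equation}\label{stair}
\Big|\frac{\Phi(\bar s,h_n)}{i_M}-\big(np+(n-1)\min\{p,1\}\big)^2\Big|<\eta .
\end{equation}
For these variants, there are states $z=(\bar s,i_1,\dots,i_n)$, with all $i_k>0$ and $I$ arbitrarily small, such that
\[
\hat L(z)\le n(p^2-1)^++\eta .
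\]
If $p<1$, these states can be chosen in $\cA(i_M)$.
\end{proposition}

\begin{proof}
Let $\bar p:=\min\{p,1\}$ and $\bar s_0:=\bar s$. For small $i_M$, define $\bar s_0>h_1>\bar s_1>\dots>h_n>\bar s_n$ by
\[
\Phi(\bar s_{k-1},h_k)=p^2i_M,\qquad \Phi(\bar s_k,h_k)=\bar p^{\,2}i_M,
\]
and set $a_k:=\gamma/(\beta h_k)$.

As $i_M\to0$, all these levels tend to $\bar s$. Thus $\beta_*a_n\bar s\to\gamma\beta_*/\beta<\gamma$. Since $\kappa(\bar s,\bar s)=1/(2\bar s)$, formula \eqref{kappa} gives
\[
\bar s_{k-1}-h_k\sim p\sqrt{2\bar si_M},\qquad h_k-\bar s_k\sim\bar p\sqrt{2\bar si_M}.
\]
Summing, $\bar s-h_n\sim\big(np+(n-1)\bar p\big)\sqrt{2\bar si_M}$. A second use of \eqref{kappa} proves \eqref{stair}.

Now fix $i_M$, start from $(\bar s,0,\dots,0)$, and introduce the variants one at a time. At stage $k$, apply Lemma \ref{LemAdd} to the system of the first $k$ variants. The limits in that lemma depend continuously on the preceding value of $s_\infty$. By induction on $k$, we can therefore choose $i_1,\dots,i_k>0$ arbitrarily small so that, up to any prescribed error, $s_\infty$ equals $\bar s_k$, the effort equals $k(p^2-1)^+$, and the peak is at most $p^2i_M$.

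If $p<1$, the final trajectory never reaches $i_M$. Then $\hat b\equiv\beta$, and $z\in\cA(i_M)$.
\end{proof}

\subsection{Proof of Theorem \ref{ThZones}}

\begin{enumerate}
\item Discard the variants absent from $z$. They are absent from $z'$ too, and this can only lower $n$. If none remains, there is nothing to prove. If the first coordinate of $z'$ is at most $h_n$, then $I^{z',b}$ is nonincreasing and stays below $m$.

Otherwise $s_0>h_n$. By Lemma \ref{LemBasic}, the control $b\equiv\beta$ from $z$ is admissible for $\cP$, with capacity $m$ and $t_f$ large. Its effort is zero, so \eqref{main} gives $E(z)\le(2n-1)^2m$. Since $\Phi(\cdot,h_n)$ increases on $[h_n,\infty)$, every control satisfies
\[
I^{z',b}\le E(z')\le E(z)\le(2n-1)^2m .
\]

\item Choose $p<1$ with $p^2(2n-1)^2>K$, and apply Proposition \ref{PropStair} with $\bar s=s_0$ and $\eta$ small. Then $\Phi(s_0,h_n)>Ki_M$ and $c:=\gamma-\beta_*a_ns_0>0$. Take $z\in\cA(i_M)$ from that proposition, with $I(0)$ so small that $\tilde s:=s_0-\gamma I(0)/c$ satisfies $\tilde s>h_n$ and $\Phi(\tilde s,h_n)>Ki_M$.

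During the lockdown $I(t)\le I(0)e^{-ct}$. From $\frac d{dt}(s+I)=-\gamma I$ we get $s(T)\ge\tilde s$. Hence $X(T)\ge\beta_*\tilde sT$, and $A(T)\to a_n$ as $T\to\infty$. The first assertion of Lemma \ref{LemLate}, with $b_0=\beta$, proves (a).

For (b), note that $A$, as a function of $X$, does not depend on $\lambda$. For fixed $T$ and $b\equiv\beta$, we have $s(T)\to s_0$ and $X(T)\to\beta s_0T$ as $\lambda\to0$. Choose $T$ large, then $\lambda$ small, and apply the same lemma.\qed
\end{enumerate}

\subsection{Proof of Theorem \ref{ThFeas}}

By \eqref{hypF} we have $a_1<a_2$. Under every control, $i_2$ is nondecreasing while $s\ge s^*$. Since $I\to0$, the level $s^*$ is always reached.
\begin{enumerate}
\item Suppose that a control keeps $I\le m$ from $z_j$. Let $c_k:=\int_{s^*}^{s_0}\theta_k\,ds$, with $\theta_k$ as in Section \ref{SecLower}. Then $c_1+c_2=s_0-s^*$. By \eqref{explicit},
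\[
c_1\le\int_0^\infty a_1i_1\,dX\le a_1m\int_0^\infty\frac{dX}{1+e^{(a_2-a_1)X-j}}=\frac{a_1m\log(1+e^j)}{a_2-a_1}.
\]
For $s\ge s^*$ we have $di_2\ge(1-s^*/s)\,\theta_2\,|ds|\ge(s-s^*)\,\theta_2\,|ds|$. So \eqref{bath} gives $c_2\le\sqrt{2m}$. Therefore
\[
s_0-s^*\le\frac{a_1\,m(z_j)\log(1+e^j)}{a_2-a_1}+\sqrt{2m(z_j)},
\]
which yields $\liminf_j j\,m(z_j)\ge(a_2/a_1-1)(s_0-s^*)$.

Conversely, let $c>(a_2/a_1-1)(s_0-s^*)$, and use the greedy policy with capacity $c/j$. We must check that $\hat b\ge\beta_*$. It is enough to show that $\beta_*As\le\gamma$ throughout. This is clear once $s\le s^*$.

While $s\ge s^*$, we have $A-h/s\ge a_1(1-h_1/s^*)>0$. During that phase, $I$ is therefore at capacity except on an initial $X$-interval of length $O(\log j)$. At capacity, $-ds/dX\ge a_1c/j$. Thus $s^*$ is reached by
\[
X=O(\log j)+\frac{(s_0-s^*)\,j}{a_1c}\le\xi j
\]
for large $j$, with a constant $\xi<1/(a_2-a_1)$. On $[0,\xi j]$ we have $A\to a_1$ uniformly, and $\beta_*a_1s_0<\gamma$. So $m(z_j)\le c/j$ for large $j$.

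\item Under $b\equiv\beta_*$, variant $1$ decays at a rate of at least $\gamma-\beta_*a_1s_0>0$. Hence $\int_0^\infty i_1\to0$ as $j\to\infty$. Moreover
\[
\frac d{dt}\big(I+\Phi(s,s^*)\big)=-(\gamma-\beta_*a_1s^*)\,i_1 .
\]
Thus $I+\Phi(s,s^*)=\Phi(s_0,s^*)+o(1)$ uniformly in time. This quantity bounds $I$, and equals $I$ when $s=s^*$.

\item For fixed $T$, we have $s(T)\to s_0$ as $\lambda\to0$, uniformly over controls. Also $X(T)\ge\beta_*s(T)T$. Apply the first assertion of Lemma \ref{LemLate} with $b_0=\beta_*$, and let $\lambda\to0$ and then $T\to\infty$.\qed
\end{enumerate}

\begin{thebibliography}{LAGS26}

\bibitem[A$^+$25]{Alutto}
M. Alutto et al., \emph{Optimal control of behavioral-feedback SIR epidemic model}, arXiv:2512.08544 (2025).

\bibitem[AFG21]{AFG}
F. Avram, L. Freddi and D. Goreac, \emph{Optimal control of a SIR epidemic with ICU constraints and target objectives}, arXiv:2108.10589 (2021).

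\bibitem[AST23]{Ashby}
B. Ashby, C.~A. Smith and R.~N. Thompson, \emph{Non-pharmaceutical interventions and the emergence of pathogen variants}, Evolution, Medicine, and Public Health \textbf{11} (2023), 80--89.

\bibitem[FG23]{FG}
L. Freddi and D. Goreac, \emph{Infinite horizon optimal control of a SIR epidemic under an ICU constraint}, arXiv:2306.10513 (2023).

\bibitem[FGLX21]{FGLX}
L. Freddi, D. Goreac, J. Li and B. Xu, \emph{SIR epidemics with state-dependent costs and ICU constraints: a Hamilton--Jacobi verification argument and dual LP algorithms}, arXiv:2110.11625 (2021).

\bibitem[KM27]{KM}
W.~O. Kermack and A.~G. McKendrick, \emph{A contribution to the mathematical theory of epidemics}, Proc. Roy. Soc. London Ser. A \textbf{115} (1927), 700--721.

\bibitem[LAGS26]{Lamata}
S. Lamata-Ot\'in, A. Arenas, J. G\'omez-Garde\~nes and D. Soriano-Pa\~nos, \emph{Interplay between evolutionary and epidemic time scales challenges the outcome of control policies}, arXiv:2603.18801 (2026).

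\bibitem[MSW20]{MSW}
L. Miclo, D. Spiro and J. Weibull, \emph{Optimal epidemic suppression under an ICU constraint}, arXiv:2005.01327 (2020).

\bibitem[Sko61]{Sko}
A.~V. Skorokhod, \emph{Stochastic equations for diffusion processes in a bounded region}, Theory Probab. Appl. \textbf{6} (1961), 264--274.

\bibitem[T$^+$19]{Thompson}
R.~N. Thompson et al., \emph{Increased frequency of travel in the presence of cross-immunity may act to decrease the chance of a global pandemic}, Phil. Trans. R. Soc. B \textbf{374} (2019).

\end{thebibliography}

\end{document}
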